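# The complexity of partial independence of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** General concurrent game models, introduced by Li and Ju, do not require that the actions of disjoint coalitions can be combined. We ask what it costs to keep this requirement for some pairs of coalitions. Our language contains Coalition Logic, Alternating-time Temporal Logic and the group STIT operators.

First, we determine the complexity of satisfiability for every fixed pattern of independent pairs over two or more agents. A *tame* pattern of height $h$ gives an $(h+1)$-EXPTIME-complete or $(h+1)$-NEXPTIME-complete problem, according to a simple test. All these classes occur, and every other pattern gives an undecidable problem.

Second, we consider models with finitely many states and actions. Every pattern in the three lowest classes keeps its complexity. This settles finite satisfiability for up to four agents. Each higher class contains a pattern whose finite satisfiability problem is undecidable.

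**Keywords:** general concurrent game models, independence of agents, group STIT, computational complexity, finite satisfiability

## 1 Introduction

#### Independence of agents

In the models of Coalition Logic [Pau02] and ATL [AHK02], available joint actions of disjoint coalitions can always be performed together. Li and Ju [LJ24a] objected that agents interfere, for instance by competing for one chair. Their general concurrent game models require neither this independence, nor seriality, nor determinism.

Interference is seldom universal: two agents may compete for a chair while a third works next door. Every list of pairs of coalitions known not to interfere therefore defines a class of models. We call such a list an *independence pattern*.

The pattern matters greatly once the language can say what an action leaves open, as group STIT can. With full independence and three agents, this logic is undecidable [HS08]. With no independence, it is a guarded logic and hence decidable [ANB98].

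#### Our work

Theorem 1 gives the exact complexity of every pattern between these extremes, for a language that also has temporal operators. Each link in a longest chain of a certain relation between agents costs one exponential. Independence between two agents at the ends of longest chains costs nondeterminism.

Theorem 2 concerns finite models. For the patterns complete for EXPTIME, NEXPTIME or 2-EXPTIME, the complexity is unchanged, although the finite model property fails in the last case. From 2-NEXPTIME upwards, there are decidable patterns that become undecidable. We do not classify finite satisfiability pattern by pattern in these higher classes.

#### Related work

Li and Ju [LJ24b] axiomatized the eight coalition logics in which each of the three assumptions is either kept or dropped. Chen, Ju and Ågotnes [CJA26] studied actual powers in these models and left their intrinsic characterization under independence open.

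Two-agent STIT is NEXPTIME-complete [BHT08]. Schwarzentruber [Sch12] found decidable fragments of group STIT by restricting the coalitions in the language. We keep all coalitions and vary the models.

Some single patterns have known counterparts:

- Independence between individuals can be expressed in the triguarded fragment, which is decidable [RS18] and has the finite model property [KR21].
- Independence of one agent from a group resembles a product with S5, where 2-EXPTIME-completeness is known [ALT07].
- Independence of two groups resembles undecidable products with universal modalities [GKWZ03].

Independence atoms also make the logic of functional dependence undecidable [BB21].

Our proofs adapt quasimodels [GKWZ03], nested counters [GJL12], random models [GS83] and the capacity games of Bertrand et al. [BDG19].

#### Structure of the paper

Section 2 fixes the setting and states the results. Sections 3 and 4 prove the upper and lower bounds for tame patterns. Section 5 treats the other patterns, and Section 6 treats finite models. Section 7 lists open questions.

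## 2 General settings and main results

### 2.1 Models

Let $AG$ be a finite set of at least two agents. We often write $a$ for $\{a\}$.

A *game* over a set of outcomes consists of a set $AC$ of actions and a function $out$ that assigns a set of outcomes to each profile $\sigma:AG\to AC$. A *transition* is a pair $(\sigma,t)$ with $t\in out(\sigma)$. A joint action of a coalition is *available* if it is a restriction of the profile of a transition.

A *general concurrent game model* has a set of states, a labeling of states by atomic propositions, and at each state a game over the states. It is *serial* if every state has a transition, and *deterministic* if every available profile has exactly one outcome. It is *finite* if it has finitely many states and actions.

### 2.2 Language and semantics

State formulas $\alpha$ and transition formulas $\phi$ are given by

$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\mathsf E\phi\mid\alpha\,\mathsf U_O\,\alpha,\qquad \phi::=\mathsf X\alpha\mid\neg\phi\mid\phi\wedge\phi\mid[A]\phi .$$

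Here $A\subseteq AG$, and $O$ is an operator $\mathsf E[A]\mathsf X$ or its dual $\neg\mathsf E[A]\mathsf X\neg$. The semantics is as follows.

- $\mathsf E\phi$ holds at a state if $\phi$ holds at some transition of its game.
- $\mathsf X\alpha$ holds at $(\sigma,t)$ if $\alpha$ holds at $t$.
- $[A]\phi$ holds at $(\sigma,t)$ if $\phi$ holds at all transitions $(\sigma',t')$ of the same game with $\sigma'|_A=\sigma|_A$.
- $\alpha\,\mathsf U_O\,\beta$ defines the least set $Z$ containing every state where $\beta\vee(\alpha\wedge OZ)$ holds.

We write $\langle A\rangle$ for $\neg[A]\neg$. The operator $\mathsf E[A]\mathsf X$ is the coalition operator of [LJ24a], and the operators $\mathsf U_O$ give the usual fixed-point definitions of ATL. A *STIT formula* is a formula $\mathsf E\phi$ in which $\mathsf X$ is applied only to atomic propositions.

### 2.3 Independence patterns

A *pattern* $I$ is a set of pairs of disjoint nonempty coalitions. A game *respects* $I$ if, for all $(A,B)\in I$, the union of an available joint action of $A$ and one of $B$ is available.

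We write $A\perp B$ if $A$ and $B$ are nonempty subsets of the two sides, in either order, of a pair in $I$. In a game respecting $I$, such $A$ and $B$ can also merge their available actions.

$\mathrm{Sat}(I)$ is the satisfiability problem for state formulas over models whose games respect $I$. $\mathrm{FinSat}(I)$ is the same problem over finite models.

**Definition 1 (Tame patterns).** There is an *arrow* $e\to a$ if $e\perp\{a,b\}$ for some $b\ne a$. A *bridge* consists of an agent $e$ and distinct agents $a_0,\dots,a_k$, with $k\geq1$, such that $a_0\perp a_k$ and $e\perp\{a_j,a_{j+1}\}$ for all $j<k$.

A pattern is *tame* if it has no bridge and no cycle of arrows. In that case, the *rank* of an agent is the greatest length of a path of arrows ending at it. The *height* is the greatest rank. The pattern is *tied* if $a\perp c$ for two agents of greatest rank.

**Theorem 1.** *Let $I$ be a fixed pattern.*

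1. *If $I$ is tame of height $h$, then $\mathrm{Sat}(I)$ is $(h+1)$-NEXPTIME-complete when $I$ is tied, and $(h+1)$-EXPTIME-complete when it is not.*
2. *If $I$ is not tame, then $\mathrm{Sat}(I)$ is undecidable.*

**Theorem 2.**

1. *A tame pattern has the finite model property if and only if its height is $0$.*
2. *If $I$ is tame, and is either of height $0$ or untied of height $1$, then $\mathrm{FinSat}(I)$ is complete for the same class as $\mathrm{Sat}(I)$.*
3. *For each other combination of height and tiedness, some tame pattern of that kind, over a suitable set of agents, has undecidable $\mathrm{FinSat}(I)$.*
4. *If $I$ is not tame, then $\mathrm{FinSat}(I)$ is undecidable.*

Both theorems hold whether or not seriality or determinism is imposed. All lower bounds hold for STIT formulas.

**Example 1.** For three agents, both satisfiability problems behave as follows.

| Pattern | Complexity |
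|---|---|
| empty | EXPTIME-complete |
| one or more pairs of individuals | NEXPTIME-complete |
| $c\perp\{a,b\}$ | 2-EXPTIME-complete |
| $c\perp\{a,b\}$ and $a\perp b$ | undecidable |

**Example 2.** The statements $c_i\perp\{c_{i+1},b_{i+1}\}$, for $i<h$ and distinct agents, form an untied tame pattern of height $h$. Two disjoint copies, together with $c_h\perp c_h'$, form a tied one. So every class in Theorem 1 occurs.

**Example 3.** Theorem 2 settles every pattern with at most four agents.

A tame pattern of height at least $2$ has $e\perp\{a,b\}$ and $a\perp\{c,d\}$, and tameness makes these five agents distinct.

A tied pattern of height $1$ has $e\perp\{a,b\}$ and $a\perp c$, where $c\neq b$ has rank $1$. With four agents, the arrow to $c$ must come from $e\perp\{a,c\}$ or $e\perp\{b,c\}$. Either gives a bridge.

## 3 Upper bounds for tame patterns

### 3.1 Our approach

We first solve a coloring problem that describes a single game, by characterizing its solvability through finite certificates. We then reduce satisfiability to that problem.

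Throughout this section, $I$ is tame of height $h$. Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

For an agent $e$, consider the graph whose edges are the pairs $\{a,b\}$ with $e\perp\{a,b\}$. A *star* is a pair $S=(e,K)$, where $K$ is a component of this graph with at least one edge. We call $e$ its *center*. A *lone pair* is a pair $a\perp c$ with no arrow in either direction.

**Fact 1.**

1. In a star $(e,K)$, every member of $K$ has greater rank than $e$, and no two members of $K$ are independent.
2. If $A\perp B$, then either $A\cup B$ is a lone pair or, up to symmetry, $A=\{e\}$ and $B\subseteq K$ for a star $(e,K)$. The set $A\cup B$ determines the case and the star.

*Proof.* There is an arrow from $e$ to every member of $K$, and an independent pair in $K$ would give a bridge.

If both $A$ and $B$ had two members, there would be a cycle of length two. If $A=\{e\}$ and $|B|\geq 2$, then $B$ is a clique in the graph of $e$. The case of two singletons follows from the definitions. In the star case, $e$ is the unique member of $A\cup B$ of least rank. ∎

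### 3.2 Coloring problems and certificates

A *complex* is a nonempty set of joint actions, called *faces*. It must be closed under restriction, and under unions of faces with domains $A\perp B$. We take the actions of different agents to be different, and treat faces as sets of actions. A face with domain $AG$ is *total*.

A *palette* is a map from coalitions to colors. A *coloring problem* consists of finitely many colors, a set $\mathcal P$ of palettes, and *demands* $(A,\lambda,\mathcal Q)$ with $\mathcal Q\subseteq\mathcal P$. We always include $(A,\lambda,\mathcal P)$ for all $A$ and $\lambda$.

A *solution* is a complex with a coloring $\chi$ of its faces such that:

- the palette $B\mapsto\chi(F|_B)$ of every total face $F$ is in $\mathcal P$;
- for every demand $(A,\lambda,\mathcal Q)$, every face with domain $A$ and color $\lambda$ extends to a total face with palette in $\mathcal Q$.

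**Definition 2 (Types and views).** A *type* $t$ with domain $C$ consists of:

- a color $t(B)$ for each $B\subseteq C$;
- a set $W_S(t)$ of $S$-views over $C$, for each star $S=(e,K)$ with $K\cap C\ne\emptyset$.

An *$S$-view over $C$* consists of a type with domain $\{e\}$ and a color for each $B\subseteq K\cap C$ with $e\perp B$.

The recursion is well founded by Fact 1(1). Types and views are restricted to smaller coalitions by forgetting entries. If $e\in C$, the *own view* $own_S(t)$ consists of $t|_e$ and the colors $t(e\cup B)$.

In a solution, an action $x$ of $e$ has a view of every face $F$. It consists of the type of $x$ and the colors $\chi(x\cup F|_B)$. The type of $F$ records the colors of its subfaces and the sets of all such views.

**Fact 2.** Let $S=(e,K)$ be a star, $B\subseteq K$ and $e\perp B$. A type with domain $e\cup B$ is determined by its restriction $t$ to $B$ and its own $S$-view $w$.

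*Proof.* These data give all the colors. By Fact 1(1), the set $K'$ of a star cannot meet both $\{e\}$ and $B$. So every set of views is part of $t$ or of the first component of $w$. ∎

We denote this type, when it exists, by $t\oplus w$.

For a set $\mathcal T$ of types, let $V_a$ be the set of its members with domain $\{a\}$. If $K$ misses the domain of $t$, we put $W_S(t)=V_e$.

**Definition 3 (Certificates).** $\mathcal T$ is a *certificate* if the following hold.

- **(C1)** It is closed under restriction and has exactly one type with empty domain. Its total types have palettes in $\mathcal P$.
- **(C2)** For each demand $(A,\lambda,\mathcal Q)$, every $t\in\mathcal T$ with domain $A$ and $t(A)=\lambda$ has a total extension in $\mathcal T$ with palette in $\mathcal Q$.
- **(C3)** For each lone pair $\{a,c\}$, any members of $V_a$ and $V_c$ have a common extension in $\mathcal T$.
- **(C4)** For each star $S=(e,K)$ and $t\in\mathcal T$, the first components of the views in $W_S(t)$ are exactly $V_e$. If $e\in\operatorname{dom}t$, then $own_S(t)\in W_S(t)$.
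- **(C5)** If moreover $\operatorname{dom}t\subseteq K$ and $e\perp\operatorname{dom}t$, then $t\oplus w\in\mathcal T$ for all $w\in W_S(t)$.

**Lemma 1.** A coloring problem has a solution if and only if it has a certificate.

*Proof.* The types of the faces of a solution form a certificate.

Conversely, let $\mathcal T$ be a certificate. We build a solution one action at a time. A *$K$-face* is a face whose domain is contained in $K$. A *stage* is a finite complex with a map $\theta$ into $\mathcal T$ that preserves domains and commutes with restriction. For every star $S=(e,K)$ we also require:

- **(V)** The view that an action of $e$ has of a $K$-face $G$, computed from $\theta$, belongs to $W_S(\theta(G))$.
- **(T)** For each action $v$ of a member of $K$, there is a largest $K$-face $H_v$ whose youngest action is $v$.

*Claim.* Let $G_0$ be a $K$-face of a stage and $w\in W_S(\theta(G_0))$. There are views $w_G\in W_S(\theta(G))$, one for each $K$-face $G$, that commute with restriction and satisfy $w_{G_0}=w$.

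By the definition of restriction and (C4), a view can always be lifted from a face to a larger one. We use induction on the number of actions of members of $K$. The case of no actions is trivial. Let $v$ be the youngest one.

If $v\notin G_0$, choose views for the older faces by induction, and lift the view of $H_v-v$ to $H_v$. If $v\in G_0$, lift $w$ to $H_v$, restrict it to $H_v-v$, and apply the induction hypothesis to that face. In both cases, the faces containing $v$ receive restrictions of the view of $H_v$. This proves the claim.

*Extension step.* Let $F$ be a face and $c\notin\operatorname{dom}F$. Let $t\in\mathcal T$ extend $\theta(F)$ to $\operatorname{dom}F\cup c$. We add a fresh action $v$ of $c$ and four kinds of faces.

0. For $G\subseteq F$, add $G\cup v$, typed by the restriction of $t$.
1. Let $S=(e,K)$ be a star with $c\in K$, and let $x$ be an action of $e$. Using (V), lift the view that $x$ has of $F|_K$ to some $w_x\in W_S(t)$. Choose $own_S(t)$ if $x\in F$. For $G\subseteq F|_K$ such that $B=\operatorname{dom}G\cup c$ satisfies $e\perp B$, add $x\cup G\cup v$ with type $t|_B\oplus w_x|_B$.
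2. Let $S=(c,K)$ be a star. Apply the claim to $F|_K$ and $own_S(t)$. For every $K$-face $G$ with $c\perp\operatorname{dom}G$, add $G\cup v$ with type $\theta(G)\oplus w_G$.
3. Let $\{a,c\}$ be a lone pair and $x\notin F$ an action of $a$. Add $x\cup v$, with a common extension of $\theta(x)$ and $t|_c$ as its type.

These types exist by (C3) and (C5). By Fact 1(2), different stars and lone pairs produce different faces. Where kind 0 overlaps kind 1 or 2, the two types agree by Fact 2.

Every subface of a new face is old or is one of those listed. In particular, the subface $x\cup G$ in kind 1 is old by independence. The types commute with restriction by Fact 2 and the choice of the views.

Faces of kinds 1–3 contain an independent pair of agents, so every new $K$-face is of kind 0. Hence (T) holds, with $H_v=F|_K\cup v$. By the same observation and Fact 1(2), the list contains every union that independence requires. Finally, the new views are the $w_G$ and restrictions of the $w_x$, so (V) holds.

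Start with the empty face. By (C2), finitely many extension steps meet any one demand of any one face. Schedule these tasks fairly, and color each face $F$ by $\theta(F)(\operatorname{dom}F)$. The union of the stages is a solution. ∎

**Lemma 2.** Solvability of coloring problems of size $m$ can be decided in nondeterministic time $\exp_h(m^{O(1)})$. If $I$ is untied, the same bound holds deterministically.

*Proof.* There are at most $\exp_r(m^{O(1)})$ types whose domain consists of agents of rank at most $r$. This follows by induction: such a type has constantly many colors and sets of views, and the relevant centers have rank below $r$. So a certificate can be guessed and checked within the bound.

Suppose that $I$ is untied. Call an agent *low* if its rank is below $h$. Every center is low, and every lone pair has a low member.

A *base* consists of a type with empty domain and a set $V_a$ for every low $a$. There are $\exp_h(m^{O(1)})$ bases. Fix one. A *candidate* is a type that satisfies (C4), has its palette in $\mathcal P$ if it is total, and has its restrictions to $\emptyset$ and to single low agents in the base.

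The *requests* at a candidate $t$ ask for the following candidates:

- (a) a given restriction of $t$;
- (b) a total extension as in (C2), for a given demand that applies to $t$;
- (c) a given $u\in V_a$, when $a$ is low and $\operatorname{dom}t=\emptyset$;
- (d) a common extension on $\{a,c\}$ of $t$ and a given $u\in V_a$, when $a$ is low, $\{a,c\}$ is lone and $\operatorname{dom}t=\{c\}$;
- (e) the type $t\oplus w$, for a given $w$ as in (C5).

The certificates with this base are exactly the nonempty sets of candidates that contain an answer to every request at each of their members. Repeatedly deleting candidates with an unanswerable request computes the greatest such set, or the empty set if there is none. We do this for every base. ∎

### 3.3 From formulas to coloring problems

We adapt the elimination method of [EH85]. Call a game *admissible* if it respects $I$ and meets whichever of seriality, determinism and finiteness is imposed.

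Fix a formula $\alpha_0$ of length $n$. Its *closure* consists of the subformulas of $\alpha_0$ and of the formulas $O\varepsilon$, where $\varepsilon=\alpha\,\mathsf U_O\,\beta$ occurs in $\alpha_0$.

An *atom* is a set of state formulas of the closure that respects the Boolean connectives and the equivalences $\varepsilon\leftrightarrow\beta\vee(\alpha\wedge O\varepsilon)$. In a game over atoms, we read $\mathsf X\alpha$ as "$\alpha$ belongs to the outcome". The game *supports* an atom $u$ if the formulas $\mathsf E\phi$ of the closure that it makes true are those in $u$.

A set $Y$ of atoms is *good* if the following hold:

- Every $u\in Y$ is supported by an admissible game over $Y$.
- For each $\varepsilon=\alpha\,\mathsf U_O\,\beta$, the members of $Y$ containing $\varepsilon$ can be listed so that each listed $u$ either contains $\beta$ or is supported by an admissible game over $Y$ satisfying $OR$. Here $R$ is the set of atoms listed before $u$.

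**Lemma 3.** $\alpha_0$ is satisfiable if and only if it belongs to a member of a good set.

*Proof.* Let $Y$ be the set of atoms of the states of a model. Replacing outcomes by their atoms gives supporting games. For each $\varepsilon$, extend a list for as long as possible. The set of states whose atoms are listed is then closed under the defining clause of $\varepsilon$. So every member of $Y$ containing $\varepsilon$ is listed.

Conversely, let $Y$ be good. Let $\varepsilon_0,\dots,\varepsilon_{k-1}$ be the until formulas, where we may assume $k\ge1$. The states are the pairs $(u,j)\in Y\times\mathbb Z_k$.

If $\varepsilon_j\in u$ and $\beta_j\notin u$, use at $(u,j)$ the game given by the list for $\varepsilon_j$. Send its outcome $u'$ to $(u',j)$ if $u'\in R$, and to $(u',j+1)$ otherwise. At other states, use any supporting game and send $u'$ to $(u',j+1)$.

We show by induction that a formula holds at $(u,j)$ exactly when it belongs to $u$. Only the case of $\varepsilon_i$ needs comment. The states whose atoms contain $\varepsilon_i$ form a fixed point of its clause, so they include its truth set.

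For the converse, use lexicographic induction on $(i-j)\bmod k$ and the position of $u$ in the list for $\varepsilon_j$, taken to be $0$ if $u$ is not listed. Suppose that $\varepsilon_i\in u$ and $\beta_i\notin u$. If $j\ne i$, all successors are smaller, and we use $O\varepsilon_i\in u$. If $j=i$, the successors with atoms in $R$ are smaller, and we use $OR$. ∎

**Lemma 4.** Whether $u$ is supported by an admissible game over $Y$, possibly also satisfying $OR$, reduces to a coloring problem of size $2^{O(n)}$. Finite games correspond to finite solutions.

*Proof.* The game without transitions is checked directly. Treat $R$ as a fresh proposition, so that $OR$ is one more formula $\mathsf E\phi$ with a prescribed truth value.

Add an agent $\nu$ who is independent of nobody. This preserves tameness, height and tiedness. The colors are as follows.

- The color of $\{\nu\}$ is an outcome in $Y$.
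- The color of $A\subseteq AG$ is a set of the relevant formulas $[A]\phi$. Under determinism, the color of $AG$ must also repeat the outcome.
- Other coalitions get a dummy color.

A palette thus gives a truth value to every relevant transition formula. Allow the palettes that satisfy all implications $[A]\phi\to\phi$, and that falsify $\phi$ whenever $\mathsf E\phi$ is to be false. A face with domain $A$ whose color omits $[A]\phi$ demands an extension falsifying $\phi$. The empty face demands an extension satisfying $\phi$ whenever $\mathsf E\phi$ is to be true.

A game gives a solution in which $\nu$ chooses the outcome. Conversely, given a solution, let the outcomes of $\sigma$ be the colors of $\nu$ in the total faces extending $\sigma$. Induction on $\phi$ shows that the palettes give the correct truth values. ∎

The upper bounds of Theorem 1 follow. In the tied case, guess $Y$ and the lists, and apply Lemmas 2 and 4. In the untied case, start with all atoms and repeatedly delete those that are unsupported or cannot be listed. The tests are monotone in $Y$ and $R$, so the lists can be built greedily and the result is the greatest good set. Both procedures use $2^{O(n)}$ tests.

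## 4 Lower bounds for tame patterns

### 4.1 Our approach

We show that an action of an agent of rank $j$ can store a number below $\exp_{j+1}(n)$. Its bits are indexed by the actions of an agent of rank $j-1$. We then encode counter machines and tilings.

The following conventions also serve in Sections 5 and 6. A *specification* consists of finitely many *axioms* and a *start formula* $\phi_0$, built from *letters* $\mathsf Xp$. It stands for the STIT formula $\mathsf E(\phi_0\wedge[\emptyset]\bigwedge\text{axioms})$.

Each letter $P$ has a *scope* $A$, and $P\to[A]P$ is tacitly an axiom. So $P$ is a property of available joint actions of $A$. We write $P(x,y)$ when $(x,y)$ is available and has this property.

In a *full model*, all profiles over one set of actions are available, and each letter is a relation on the actions of its scope. Give every profile its own outcome state, with a single loop. The result is serial and deterministic, and respects every pattern.

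Our reductions produce finite full models from positive instances, and recover positive instances from arbitrary games respecting $I$. They therefore apply to all variants of the problem at once.

### 4.2 Registers

For each agent $a$ of positive rank, fix an agent $a^-$ whose rank is one less, and an agent $a^*\neq a$, with $a^-\perp\{a,a^*\}$. As there is no bridge, $a^*$ differs from every agent independent of $a$. Put $N_0=2^n$ and $N_{j+1}=2^{N_j}$.

A *register* has an owner $a$ and a level $j\le\operatorname{rank}(a)$. It is meant to hold a number modulo $N_j$.

A *move* $\mu$ has an owner $a$ and a helper $b\ne a$, where $b=a^*$ if $a$ has positive rank. It assigns *shifts* in $\{-1,0,1\}$ to some registers of $a$, and leaves the others free. It has letters $Src_\mu,Tgt_\mu$ of scope $\{a,b\}$. Write $x\to_\mu x'$ if $Src_\mu(x,\beta)$ and $Tgt_\mu(x',\beta)$ for some $\beta$. For $C$ disjoint from $\{a,b\}$, put

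$$\langle\mu|C\rangle\phi:=\langle a\cup C\rangle\big(Src_\mu\wedge\langle b\cup C\rangle(Tgt_\mu\wedge\phi)\big).$$

This formula performs $\mu$ while the actions of $C$ stay fixed. The moves $dec_r$ and $keep_r$ mention only the register $r$, with shifts $-1$ and $0$.

**Comparisons.** Let $r,s$ have the same level and owners $a\perp c$. At level $0$, $Eq_{r,s}$ says that their bit letters, defined below, agree. At higher levels it is a letter of scope $\{a,c\}$, with axioms

$$Z_r\to(Eq_{r,s}\leftrightarrow Z_s),\qquad \pm Eq_{r,s}\to\langle dec_r|c\rangle\langle dec_s|a\rangle{\pm Eq_{r,s}}.\tag{1}$$

Here $Z_r$ is the zero test defined below. An axiom with $\pm$ is taken twice, once with both occurrences negated and once with neither.

**Level $0$.** A register $r$ of $a$ has bit letters $B_{r,k}$ of scope $\{a\}$, for $k<n$. Put $L_{r,k}=\bigwedge_{l<k}\neg B_{r,l}$ and $Z_r=\bigwedge_k\neg B_{r,k}$.

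**Level $j+1$.** Let $e=a^-$. The register $r$ has one bit letter $B_r$ and a letter $L_r$, both of scope $\{a,e\}$. It also has a letter $Cur_r$ of scope $\{a\}$. Put $Z_r=[a]\neg B_r$.

Introduce two new registers of level $j$: an index $s$ owned by $e$, and a cursor $t$ owned by $a$. If $e$ has rank $0$, let $a^*$ be the helper of $dec_s$. The axioms are

$$\langle keep_r|e\rangle Eq_{t,s},\qquad Eq_{t,s}\to(B_r\leftrightarrow Cur_r),\tag{2}$$

$$\langle dec_s|a\rangle\top,\qquad Z_s\to L_r,\qquad \neg Z_s\wedge\pm L_r\to\langle dec_s|a\rangle{\pm(L_r\wedge\neg B_r)}.\tag{3}$$

**Shifts.** For a bit letter $B$ and its corresponding $L$, let $B^-$ be their exclusive disjunction. Suppose that $\mu$ shifts $r$ by $d$. For each bit letter $B$ of $r$, take a letter $Buf$ whose scope is that of $B$ with the helper in place of $a$. Add

$$Src_\mu\to(Buf\leftrightarrow B'),\qquad Tgt_\mu\to(Buf\leftrightarrow B'').\tag{4}$$

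Here $(B',B'')$ is $(B^-,B)$, $(B,B)$ or $(B,B^-)$, according as $d$ is $-1$, $0$ or $1$.

Auxiliary registers have lower levels, so the construction terminates. For fixed $I$, it has polynomial size.

**Lemma 5.**

1. In every game that respects $I$ and satisfies the axioms, each register $r$ has a value $r(x)$ at each available action $x$ of its owner. The formula $Z_r$ expresses value zero, and $Eq$ expresses equality. If $\mu$ shifts $r$ by $d$, then $x\to_\mu x'$ implies $r(x')=r(x)+d$.
2. The axioms hold in a full model whose actions are the valuations of the registers, and in which $x\to_\mu x'$ whenever $x'$ obeys the shifts of $\mu$ relative to $x$.

*Proof.* (1) We use induction on the level. At level $0$, the formulas $B^-$ give the bits of the predecessor, and (4) gives the shifts.

At a higher level, correctness of $Eq_{r,s}$ follows from correctness of the values, by induction on $r(x)$. Indeed, (1) either decides the comparison or lowers both values without changing its truth value.

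Let $r$ have level $j+1$, with $a,e,s,t$ as above. Suppose that $y\to_\mu y'$ through $\beta$. Since $e\perp\{a,a^*\}$, both $(y,\beta,x)$ and $(y',\beta,x)$ are available for *every* action $x$ of $e$. So (4) gives

$$B'(y,x)\leftrightarrow B''(y',x)\quad\text{for all }x.\tag{5}$$

Suppose that $s(x)=s(x')$. By (2), there is $y'$ with $y\to_{keep_r}y'$ and $t(y')=s(x)$. By (2) and (5), both $B_r(y,x)$ and $B_r(y,x')$ are equivalent to $Cur_r(y')$. Thus $B_r(y,x)$ depends only on $y$ and $s(x)$.

The first axiom in (3) makes every value of $s$ occur. Define $r(y)$ to be the number whose bit at position $s(x)$ is $B_r(y,x)$. Then $Z_r$ is correct.

By (3) and induction on $s(x)$, $L_r(y,x)$ says that all bits below $s(x)$ are zero. Hence $B_r^-$ gives the bits of $r(y)-1$, and (5) gives the shifts.

(2) Interpret $B,L,Eq$ by the meanings just described, and $Cur_r(y)$ as bit $y(t)$ of $y(r)$. Let $Src_\mu(x,\beta)$ mean $\beta=x$. Let $Tgt_\mu(x',\beta)$ mean that $x'$ obeys the shifts relative to $\beta$. Give $Buf$ the value that $B'$ would have if $a$ played $\beta$.

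The first axiom of (2) holds because $keep_r$ leaves $t$ free. The others are immediate. ∎

### 4.3 The reductions

**Lemma 6.** If $I$ is tame of height $h$, then $\mathrm{Sat}(I)$ and $\mathrm{FinSat}(I)$ are $(h+1)$-EXPTIME-hard. If $I$ is also tied, they are $(h+1)$-NEXPTIME-hard.

*Proof.* The class $(h+1)$-EXPTIME equals alternating space $\exp_h(\mathrm{poly})$ [CKS81]. Store the two halves of the tape as numbers in the usual way, and put the input into the program. This gives, in polynomial time, an alternating three-counter machine whose runs all terminate. Its counters start at zero and stay below $N_h$, for a polynomial $n$.

Give three registers of level $h$ to an agent $a$ of rank $h$. Take a letter $q$ of scope $\{a\}$ for each control state. The instructions become the following axioms.

- An increment or decrement gives $q\to\langle\mu|\emptyset\rangle q'$, where $\mu$ assigns the appropriate shifts to all three registers.
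- A zero test gives $q\wedge Z_r\to q'$ and $q\wedge\neg Z_r\to q''$.
- Existential and universal branching give $q\to q'\vee q''$ and $q\to q'\wedge q''$.
- A rejecting state gives $\neg q$.

The start formula describes the initial configuration.

In any model, a reachable configuration carried by an action is accepting. This follows from Lemma 5(1), by induction on the height of its computation tree. Conversely, suppose that the machine accepts. Use Lemma 5(2), making $q$ true at the valuations that form a reachable accepting configuration with $q$.

Now let $a\perp c$ both have rank $h$. For a suitable fixed domino system, it is $(h+1)$-NEXPTIME-hard to decide whether the $N_h\times N_h$ torus has a tiling whose first row begins with a given word of length at most $n$ [BGG97, Section 6.1].

Give each of $a,c$ two coordinate registers of level $h$, and let $Eq$ compare both coordinates. For each domino $k$, take letters $T_k$ of scope $\{a\}$ and $T'_k$ of scope $\{c\}$. Require that exactly one $T_k$ holds, and add $\langle a\rangle Eq$ and $Eq\to(T_k\leftrightarrow T'_k)$. Since $a\perp c$, actions of $a$ with equal coordinates carry the same domino.

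For the moves $\mu$ of $a$ with shifts $(1,0)$ and $(0,1)$, add $T_k\to\langle\mu|\emptyset\rangle\bigvee T_l$, where $l$ ranges over the permitted neighbors of $k$. The start formula places the given word at the origin by nested moves.

Every model yields a tiling, and every tiling yields a full model by Lemma 5(2). ∎

This proves Theorem 1(1).

## 5 Patterns that are not tame

Consider three agents, and letters or negated letters $P,Q,R$ whose scopes are the three pairs of these agents. A *triangle* is a triple of their actions, pairwise jointly available, that satisfies $P,Q,R$.

Call the three agents *closed* if triangles can always be forbidden. This means that there are axioms, possibly with fresh letters, that exclude triangles in all games respecting $I$, and that hold in an expansion of every full model without triangles.

**Lemma 7.** If $e\perp\{a,b\}$, then $\{e,a,b\}$ is closed. For a bridge, $\{e,a_0,a_k\}$ is closed.

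*Proof.* In the first case, use $\neg(P\wedge Q\wedge R)$.

In the second, let $P,Q,R$ have scopes $\{a_0,a_k\}$, $\{a_0,e\}$ and $\{a_k,e\}$. Take letters $L_j$ of scope $\{a_j,a_{j+1}\}$ and $F_j$ of scope $\{a_j,e\}$, with axioms

$$P\to\langle a_0,a_k\rangle\bigwedge_{j<k}L_j,\qquad Q\to F_0,\qquad L_j\wedge F_j\to F_{j+1},\qquad F_k\to\neg R.$$

A pair satisfying $P$ is joined by a path of pairs satisfying the $L_j$. Every action of $e$ is available with each edge of this path. So the $F_j$ propagate along it and exclude a triangle.

In a full model without triangles, interpret $L_j$ as equality for $j<k-1$, and $L_{k-1}$ as $P$. Interpret $F_j$ as $Q$ for $j<k$, and $F_k$ as $\neg R$. ∎

*Proof of Theorems 1(2) and 2(4).* If $I$ is not tame, there are distinct agents $c_i$, for $i\in\mathbb Z_m$ with $m\geq2$, and agents $b_i\notin\{c_i,c_{i+1}\}$ such that

$$c_{i+1}\perp c_i,\qquad c_{i+1}\perp b_i,\qquad \{c_i,b_i,c_{i+1}\}\text{ is closed}.$$

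For a cycle, take $c_{i+1}\to c_i$. For a bridge, take $m=2$, $c_0=a_0$, $c_1=a_k$ and $b_0=b_1=e$.

*Machines.* We use machines with configurations $(q,u,v)$, where $u$ and $v$ are the infinite words behind and ahead of the head. Both are initially blank. Each nonhalting state is of one of two kinds.

- A *turning* state leads from $(q,u,v)$ to $(q^+,v,u)$.
- A *reading* state leads from $(q,u,gv)$ to $(q',g'u,v)$, where $\delta(q,g)=(q',g')$.

We also put $\delta(q,\epsilon)=(q,\epsilon)$ for the empty word $\epsilon$. These machines simulate Turing machines. So those that halt are recursively inseparable from those that run forever through finitely many configurations.

*The specification.* For $g$ a symbol or $\epsilon$, take the following letters:

- $P^i_g,C^i_q,D^i_q$, of scope $\{c_i,c_{i+1}\}$;
- $Src^i_q,Tgt^i_g$, of scope $\{c_i,b_i\}$;
- $Buf^i_{q,g}$, of scope $\{b_i,c_{i+1}\}$.

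The start formula is $C^0_{q_0}\wedge\bigwedge_iP^i_{blank}$. The axioms are:

1. $C^i_q\to\langle c_i,c_{i+1}\rangle(D^{i+1}_q\wedge\bigwedge_{j\ne i,i+1}P^j_\epsilon)$.
2. $D^i_q\to C^i_{q^+}$ for turning $q$, and $\neg C^i_q$ for halting $q$.
3. For reading $q$ and $\delta(q,g)=(q',g')$,
$$D^i_q\to\langle c_i,c_{i+1}\rangle\big(Src^i_q\wedge\langle b_i,c_{i+1}\rangle(Tgt^i_{g'}\wedge P^i_{g'})\big).$$
4. For the same $q,g$, axioms forbidding the triangles $(Src^i_q,P^i_g,\neg Buf^i_{q,g})$ and $(Tgt^i_{g'},Buf^i_{q,g},\neg C^i_{q'})$.

*Halting machines have no model.* In a model, say that an action $x_0$ of $c_i$ *spells* the infinite word $g_0g_1\cdots$ if there are actions with $P^{i+k}_{g_k}(x_k,x_{k+1})$ for all $k$. Call $(q,u,v)$ *present* if $C^i_q(x,y)$ holds for some $i$, some $x$ spelling $u$ and some $y$ spelling $v$. The initial configuration is present.

Let $(q,u,v)$ be present through $x,y$. Axiom 1 gives an action $z$ that spells $u$ and satisfies $D^{i+1}_q(y,z)$. If $q$ is turning, axiom 2 makes the next configuration present.

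If $q$ is reading, let $P_g(y,w)$ be the first link in the spelling of $v$. Axiom 3 gives $\beta,y'$ with $Src_q(y,\beta)$, $Tgt_{g'}(y',\beta)$ and $P_{g'}(y',z)$. So $y'$ spells $g'u$. The pairs $(\beta,w)$ and $(y',w)$ are available by independence. Axiom 4 therefore gives first $Buf_{q,g}(\beta,w)$ and then $C_{q'}(y',w)$.

If $g\neq\epsilon$, this is the next configuration. Otherwise it is the same configuration with one leading $\epsilon$ fewer, and we repeat. Thus every configuration of the run is present, and axiom 2 excludes halting.

*Looping machines have a finite full model.* Suppose that all words in the run are blank beyond position $\ell$. Take as actions the words that are blank beyond position $\ell+1$. Let $P_g(y,w)$ and $Tgt_g(y,w)$ mean $y=gw$. Let

$$C_q(u,v),\quad D_q(v,u),\quad Src_q(v,u)$$

all mean that $(q,u,v)$ occurs in the run. Let $Buf_{q,g}(u,w)$ mean that $(q,u,gw)$ occurs.

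For axiom 1, let the other agents $c_j$ copy the action of $c_i$. For axiom 3, take $\beta=u$ and $y'=g'u$. Axiom 2 holds and the forbidden triangles do not occur, so the model can be expanded as required.

Both satisfiability problems thus separate the two classes of machines. ∎

## 6 Finite models

### 6.1 The finite model property

Fix a tame pattern and a coloring problem. A *rigid scheme* is a finite set of abstract types, with domains, colors and restriction maps, that satisfies (C1)–(C3) and the following condition.

- **(R)** For each star $(e,K)$ and $B\subseteq K$ with $e\perp B$, any types with domains $\{e\}$ and $B$ have exactly one common extension with domain $e\cup B$.

**Lemma 8.** If there is a rigid scheme $\mathcal T$, there is a finite solution.

*Proof.* Give every agent $N$ actions, and process joint actions in order of size. Suppose that all proper restrictions of $F$ have received types, and that some type with domain $\operatorname{dom}F$ restricts to all of them. Then choose $\theta(F)$ uniformly at random among such types. Otherwise discard $F$.

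The retained faces form a complex. For lone pairs, this is (C3). For an action $x$ of $e$ and a face $G$ as in (R), use induction on $|G|$. By uniqueness, the common extension of $\theta(x)$ and $\theta(G)$ restricts to the types of all proper subfaces of $x\cup G$. So $x\cup G$ is retained.

Fix a joint action $F$, an agent $c\notin\operatorname{dom}F$, and a type $t$ with domain $\operatorname{dom}F\cup c$. Condition on $\theta(F)$ being the restriction of $t$. For the $N$ actions $v$ of $c$, the events $\theta(F\cup v)=t$ are independent. Each has probability at least $p=|\mathcal T|^{-2^{|AG|}}$, so all fail with probability at most $(1-p)^N$.

There are only polynomially many triples $(F,c,t)$. Hence, for large $N$, some outcome realizes every such extension. By (C2), it is a solution. ∎

*Proof of Theorem 2(1).* At height $0$ there are no stars, so every certificate is a rigid scheme. Lemmas 1, 3, 4 and 8 give the finite model property. This direction can also be derived from [KR21].

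At positive height, we have some $e\perp\{a,b\}$. Take $P$ of scope $\{a,e\}$, $Q$ of scope $\{b,e\}$, and $Src,Tgt$ of scope $\{a,b\}$, with axioms

$$Src\wedge P\to Q,\qquad Tgt\wedge Q\to P,\qquad \langle a\rangle\big(\neg P\wedge Src\wedge\langle b,e\rangle(Tgt\wedge P)\big).$$

For every action $y$ of $a$, there is then another whose set $\{x:P(y,x)\}$ is strictly larger. So no model is finite.

A full model on $\mathbb N$ exists. Let $P(y,x)$ and $Q(y,x)$ mean $x<y$, let $Src(y,\beta)$ mean $y=\beta$, and let $Tgt(y,\beta)$ mean $y=\beta+1$. ∎

### 6.2 Untied patterns of height one

In a finite solution, a fixed stock of actions of each center must supply all the required views. This is a question about populations, and we follow the method of [BDG19].

Let $G_0,G_1,\dots$ be relations on a set of size $q$, where the range of each is the domain of the next. An *accumulator* is a sequence of sets $U_i\subseteq\operatorname{dom}G_i$ with $G_i[U_i]\subseteq U_{i+1}$. It has an *entry* at $i$ if $G_i$ links a point outside $U_i$ to a point in $U_{i+1}$. The sequence has *finite capacity* if every accumulator has finitely many entries.

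We use the following result.

> **Tracking lists** [BDG19, Section 4]. Finite capacity is recognized by a deterministic parity automaton with $O(q^2)$ priorities, constructible in time $2^{q^{O(1)}}$.

Let $I$ be untied of height $1$, and fix a base as in Lemma 2. Two players move on the candidates, starting at the empty type. Spoiler makes a request. Builder answers it, and loses if he cannot.

Each answer restricts or extends the current type. So, for each star $S$, a play $t_0,t_1,\dots$ gives relations between $W_S(t_i)$ and $W_S(t_{i+1})$, linking each view to its restriction or to its extensions. Builder wins an infinite play if these sequences all have finite capacity.

**Lemma 9.** There is a finite solution if and only if Builder wins for some base.

*Proof.* Given a finite solution, take its base. Builder keeps a face of the current type, and restricts or extends it to answer each request.

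For a star $(e,K)$ and an accumulator, count the actions of $e$ whose view of the current face lies in $U_i$. Views move along links, and every link is used by some action. So this count never decreases, and it increases at each entry. There are therefore finitely many entries.

Conversely, suppose that Builder wins. The winning condition is $\omega$-regular, so he has a winning strategy with finite memory. There is a bound $R$ on the number of entries of any accumulator along any finite play of this strategy. Otherwise two entries would have the same position, memory and set $U_i$, and Spoiler could repeat the segment between them.

*Named types.* Let $q$ bound the number of views, and put $L=2q$. For $S=(e,K)$, call the members of $V_e\times\{1,\dots,L^{R+1}\}$ *names*. A *named type* is a candidate $t$ with the following data for each star:

- a map $f_S$ from names to $W_S(t)$ that preserves first components;
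- if $e\in\operatorname{dom}t$, a name $n_S$ with $f_S(n_S)=own_S(t)$.

Named types are restricted componentwise.

We annotate the plays of the strategy. At a restriction, restrict the annotation. At an extension, split each fiber of $f_S$ as evenly as possible among the extensions of its view, sending an existing $n_S$ to the new own view. A center that enters the domain may receive any names mapped to its own views.

*Every fiber always has at least $L$ names.* Assume this before time $k$, and take $w\in W_S(t_k)$. Put $U_k=\{w\}$, and let $U_i$ be the set of views linked to $U_{i+1}$. The complements of the $U_i$ form an accumulator.

At a step without an entry, all names mapped into $U_i$ pass into $U_{i+1}$. An entry can occur only at an extension. There, each view of $U_i$ passes at least $\lfloor z/q\rfloor\geq z/L$ of its $z\ge L$ names into $U_{i+1}$. The nonempty set $U_0$ has at least $L^{R+1}$ names, and there are at most $R$ entries. So $w$ has at least $L$ names.

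*The obtainable named types form a rigid scheme.* There are finitely many of them. Requests (a) and (b) give (C1) and (C2). The names they need exist because all fibers are nonempty.

A named type of a single low agent consists only of a member of $V_a$ and names with that first component. So request (d) gives (C3): the other agent of a lone pair lies in no star centered at $a$, and hence the given names are allowed.

For (R), the name $n_S$ in the type of $e$ and the map $f_S$ in the type of $B$ force the own view to be $f_S(n_S)$. Fact 2 then determines the underlying type. The maps are those of the type of $B$, and the names are those of the type of $e$. This proves uniqueness. Request (e) gives existence, since the other stars centered at $e$ miss $B$.

Lemma 8 now gives a finite solution. ∎

*Proof of Theorem 2(2).* Height $0$ is covered by the finite model property, and hardness is Lemma 6.

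At height $1$, a coloring problem of size $m$ has polynomially many views. The product of Builder's game with the tracking automata is a Streett game with $2^{m^{O(1)}}$ positions and $m^{O(1)}$ pairs. A Streett game with $N$ positions and $k$ pairs can be solved in time $(Nk)^{O(k)}$ [EJ99].

Trying all bases therefore decides finite solvability in time $2^{m^{O(1)}}$. The elimination procedure of Section 3.3, applied to finite games, gives the 2-EXPTIME bound. ∎

### 6.3 A tame pattern with undecidable finite satisfiability

An action can carry a set of actions of a center. In a finite model, such a set cannot shrink forever. We use minimal sets to obtain negative information, and from it an exact successor relation.

#### The pattern

Let $\Sigma$ be a set of eight *sorts*. Take agents $e_s$ for $s\in\Sigma$, agents $a_U$ for nonempty $U\subseteq\Sigma$, and an agent $b$. Put $K_s=\{b\}\cup\{a_U:s\in U\}$. The pattern $J$ consists of

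$$e_s\perp K_s\quad(s\in\Sigma),\qquad a_U\perp a_V\quad(U\cap V=\emptyset).$$

All arrows go from some $e_s$ to a member of $K_s$, and no $K_s$ contains an independent pair. So $J$ is tame and tied, of height $1$.

#### Rules

A *point* of sort $s$ is a set of actions of $e_s$. For $g\in K_s$, a letter $In_{g,s}$ of scope $\{g,e_s\}$ lets each action of $g$ carry such a point.

A letter $R$ of scope $\{a_U\}$ then defines a relation on points of the sorts in $U$. It holds of a tuple if some action satisfying $R$ carries that tuple.

We use one variable for each sort. A *rule* is an implication whose premise is one relational atom, or two atoms with disjoint sets of sorts. Its conclusion is a positive Boolean combination of atoms. Each argument in the conclusion is one of the following:

- a variable $x$ of the premise;
- $x{\downarrow}$, meaning "some proper subset of $x$";
- $*$, meaning "some point".

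Rules translate into axioms as follows. For $s\in U$, take letters $Same_{U,s}$ and $Less_{U,s}$ of scope $\{a_U,b\}$, with

$$Same_{U,s}\to(In_{a_U,s}\leftrightarrow In_{b,s}),$$

$$Less_{U,s}\to(In_{a_U,s}\to In_{b,s})\wedge\langle a_U,b\rangle(In_{b,s}\wedge\neg In_{a_U,s}).$$

As $e_s\perp\{a_U,b\}$, these imply equality and proper inclusion of the carried points.

A rule with premises $R_1,R_2$ on the sets $U,V$ becomes

$$R_1\wedge R_2\to\langle a_U,a_V\rangle\Big(\bigwedge_{s\in U}Same_{U,s}\wedge\bigwedge_{s\in V}Same_{V,s}\wedge\psi\Big).$$

Here $\psi$ is the conclusion, with each atom $R$ replaced by $\langle b\rangle(R\wedge\gamma)$. The conjunction $\gamma$ has the appropriate $Same$ for each argument $x$, and $Less$ for each argument $x{\downarrow}$. Rules with one premise are treated in the same way.

Since $a_U\perp a_V$, any actions witnessing the two premises are jointly available. So the translation implies the rule in every game respecting $J$.

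#### The reduction

The following problem is undecidable, by the usual encoding of halting computations. We are given dominoes, horizontal and vertical constraints, and sets of dominoes permitted on each of the four borders. We ask whether some finite rectangle can be tiled.

Each of the two axes gets four sorts $x^0,x^1,y^0,y^1$. It has relations $First(y^1)$, $Last(x^1)$ and $D_d(x^i,y^j)$, for $d\in\{-1,0,1,2\}$. The start formula says that $First$ is nonempty on both axes.

Below, $x,x'$ stand for $x^0,x^1$ in either order, and likewise $y,y'$. Each $*$ is taken in both possible sorts. The rules for an axis are:

- **(A)** $First(y^1)\to D_0(*,y^1)$ and $D_0(x,y)\to D_0(x,*)$.
- **(B)** $D_{d+1}(x,y)\to D_d(x{\downarrow},y)\wedge D_d(x,y{\downarrow})$, for $d=0,1$.
- **(C)** $D_0(x^1,y^1)\to Last(x^1)\vee D_1(*,y^1)$.
- **(D)** $D_p(x,y)\wedge D_q(x',y')\to D_r(x,y')\vee D_s(x',y)$, whenever $r+s=p+q+1$.

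Now let subscripts $c=1,2$ distinguish the axes. For each domino $k$ and $i=0,1$, take a relation $T^i_k(x^i_1,y^i_1,x^i_2,y^i_2)$. The remaining rules are:

- **(E)** $D_0(x^i_1,y^i_1)\wedge D_0(x^i_2,y^i_2)\to\bigvee_kT^i_k$.
- **(F)** Suppose that $l$ may not occur at offset $(d_1,d_2)\in\{(0,0),(1,0),(0,1)\}$ from $k$. At offset $(0,0)$, this means $k\neq l$. Then
$$T^0_k\wedge T^1_l\to\bigvee_{c=1,2}\big(D_{d_c+1}(x^1_c,y^0_c)\vee D_{1-d_c}(x^0_c,y^1_c)\big).$$
- **(G)** If $k$ is forbidden on the first border of axis $c$, then $First(y^1_c)\wedge T^0_k\to D_1(x^0_c,y^1_c)$. If it is forbidden on the last border, then $Last(x^1_c)\wedge T^0_k\to D_1(x^1_c,y^0_c)$.

**Lemma 10.** The specification has a finite model respecting $J$ if and only if some rectangle can be tiled.

*Proof.* Suppose that $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$ is tiled. Let each sort of axis $c$ range over $\{0,\dots,N_c\}$. Interpret the relations as follows:

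- $First(y)$ means $y=0$, and $Last(x)$ means $x=N_c$;
- $D_d(x,y)$ means $x-y\geq d$;
- $T^i_k$ means that $k$ occurs in $[y^i_1,x^i_1]\times[y^i_2,x^i_2]$.

Read $x{\downarrow}$ as a smaller number and $y{\downarrow}$ as a larger one. Then all the rules hold. For (D), failure of both conclusions would give $p+q\le r+s-2$. For (F), the two witnessing cells cannot be at the forbidden offset.

For a finite full model, take as actions the tuples $z$ with one number for each sort. Let $In_{g,s}(z,u)$ mean $u_s<z_s$ for the $x$-sorts, and $u_s>z_s$ for the $y$-sorts. Let $Same$ and $Less$ be equality and proper inclusion of the carried sets. The translated rules then hold.

Conversely, take a finite model and fix an axis. For $d\in\{-1,0,1\}$, say that $(x,y)$ has *gap* $d$ if $D_d(x,y)$ holds and $D_{d+1}(x,y)$ fails. We need two observations.

*Tightening.* If $D_d(x,y)$ holds with $d\in\{0,1\}$, then we can obtain gap $d$ by shrinking $x$ alone, or by shrinking $y$ alone. Indeed, (B) applies as long as $D_{d+1}$ holds, and points are finite sets.

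*Squares.* Suppose that $(x,y)$, $(x',y')$ and $(x,y')$ have gaps $p,q,r$, and that $s=p+q-r$ lies in $\{-1,0,1\}$. Then $(x',y)$ has gap $s$.

To see this, note that (D) gives $D_{r+1}(x,y')\vee D_s(x',y)$, whose first disjunct is false. If $D_{s+1}(x',y)$ held, then (D) with $D_r(x,y')$ would give $D_{q+1}(x',y')\vee D_{p+1}(x,y)$, which is also false.

We now construct points $x^i[m],y^j[m]$ such that

$$(x^i[m],y^j[m'])\text{ has gap }m-m'\quad\text{whenever }|m-m'|\le1.\tag{6}$$

Choose $y^1[0]$ satisfying $First$. By (A) and tightening, choose both $x^i[0]$ with gap $0$ to $y^1[0]$, and then $y^0[0]$ with gap $0$ to $x^0[0]$. A square gives the fourth gap.

Suppose that $Last(x^1[m])$ fails. We obtain position $m+1$ in three steps.

1. By (C) and tightening, choose both $x^i[m+1]$ with gap $1$ to $y^1[m]$. A square with $x^{1-i}[m]$ gives gap $1$ to $y^0[m]$.
2. By (B) and tightening, choose $y^j[m+1]\subsetneq y^j[m]$ with gap $0$ to $x^0[m+1]$. A square with $y^{1-j}[m]$ gives gap $0$ to $x^1[m+1]$.
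3. A square with $x^{1-i}[m+1]$ and $y^{1-j}[m]$ shows that $(x^i[m],y^j[m+1])$ has gap $-1$.

This preserves (6). The finite sets $y^j[m]$ shrink strictly, so the construction ends at a position satisfying $Last$.

Carry this out on both axes. By (E), every cell of the resulting rectangle satisfies some $T^0_k$ and some $T^1_l$. For two cells at offset $(d_1,d_2)$, every disjunct in the conclusion of (F) is false by (6). So the two labelings agree, assign one domino to each cell, and respect the constraints. On the borders, the conclusions of (G) are false by (6), so the border conditions hold. ∎

*Proof of Theorem 2(3).* Lemma 10 covers the tied case of height $1$. For height $h\ge2$, take the disjoint union of $J$ and the tied or untied pattern of Example 2. Lemma 10 still applies, because full models respect every pattern. ∎

## 7 Further work

The main question left open is which of the tame patterns not covered by Theorem 2(2) have decidable finite satisfiability. Lemma 6 gives lower bounds for all of them. We do not know the answer even for the five-agent pattern $e\perp\{a,b\}$, $a\perp\{c,d\}$. We have also made no attempt to minimize the number of agents in $J$.

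A second question concerns stronger temporal languages. Our lower bounds use a single game, so they persist in every extension. Matching upper bounds for an extension by ATL\* remain to be found.
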